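# Incremental Gradient and Proximal Methods with Arbitrary Stepsizes: How Fast Can They Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental gradient method minimizes a sum of convex functions by updating a single vector with one component at a time. It is generally believed to pay for this with a sublinear convergence rate, but the available lower bounds concern constant stepsizes or particular diminishing ones. We prove a lower bound with no such restriction. There are smooth, strongly convex problems, with condition number arbitrarily close to 1, on which the error after $N$ steps is at least a fixed negative power of $N$. This holds for every order of the components, all real stepsizes, and all rescalings of the iterate, even if they are chosen with complete knowledge of the problem. It also holds for the incremental proximal method. We then show that the barrier disappears under any fixed modulus of continuity of the Hessians: predetermined coefficients give convergence faster than every power of $N$. For Hölder continuous Hessians, accuracy $\epsilon$ is reached in $\exp\big(O((\log\log(1/\epsilon))^2)\big)$ steps.

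## 1. INTRODUCTION

Our subject is the problem

$$\text{minimize}\quad F(x)=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\mathbb R^n,\tag{1.1}$$

where $m\ge2$, the components $f_i$ are convex and differentiable, and $F$ is strongly convex with minimum $x^*$. Norms are Euclidean, and a prime denotes transposition.

According to the survey by Bertsekas ([Ber10], Section 1.2), an incremental method can be very fast far from $x^*$, but is sublinear close to it. The explanation is that a constant stepsize leaves a persistent error, while a diminishing stepsize slows progress. This argument covers two stepsize rules. It leaves open whether some other rule, or a better order of the components, could make the errors cancel. In this paper we ask whether the slow rate belongs to the iteration itself.

### 1.1 Incremental Methods Without Memory

We study the iteration

$$x_{k+1}=\beta_kx_k-\alpha_k\nabla f_{i_k}(x_k),\qquad x_0=0,\tag{1.2}$$

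with arbitrary indexes $i_k$ and arbitrary real numbers $\alpha_k,\beta_k$. It is the general linear update that uses one stored vector and one component gradient. For $\beta_k\equiv1$ it is the incremental gradient method, and other values of $\beta_k$ correspond to weight decay. Its proximal counterpart is

$$x_{k+1}=\arg\min_{x}\Big\{f_{i_k}(x)+\frac1{2\alpha_k}\|x-\beta_kx_k\|^2\Big\},\qquad \alpha_k>0,\quad x_0=0.\tag{1.3}$$

Our lower bounds apply to every sequence of these forms. They therefore cover cyclic, reshuffled, and greedy orders, line searches, adaptive scalar stepsizes, and long or negative gradient steps. For randomized rules they hold on every sample path.

They do not apply to momentum, iterate averaging, or aggregated gradients, all of which store further vectors. With one extra vector, $\nabla F$ can be accumulated and linear convergence is immediate.

### 1.2 Known Rate of Convergence Results

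Gürbüzbalaban, Ozdaglar, and Parrilo [GOP15] obtain $\|x_k-x^*\|=O(1/k)$ for the cyclic order with a stepsize proportional to $1/k$, and give lower bounds for stepsizes proportional to $k^{-s}$. Safran and Shamir [SaS20] give lower bounds for cyclic and shuffled orders with any constant stepsize. Rajput, Lee, and Papailiopoulos [RLP22], and Cha, Lee, and Yun [CLY23], allow arbitrary permutations, again with a constant stepsize. For proximal iterations, Ryu [Ryu20] and Malitsky and Tam [MaT23] bound the storage needed by an exact stationary splitting scheme. Their results do not give rates for time-varying schemes.

Restrictions on the stepsize can matter a great deal. Long steps improve the rate of gradient descent (Altschuler and Parrilo [AlP25]). With negative steps, splitting methods for smooth differential equations attain every order of accuracy (see Blanes, Casas, and Murua [BCM24]). For linear equations, polylogarithmically many steps suffice (Murota, Dai, and Koczor [MDK26]). Shaw and Whalley [ShW25] use the connection with splitting to reduce the bias of incremental methods with momentum. The accuracy of splitting constructions, however, relies on more derivatives as the order increases.

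### 1.3 Results of This Paper

The following table summarizes our bounds on the worst-case error $\|x_N-x^*\|$ of iteration (1.2), for fixed $m$.

| Assumption on the Hessians $\nabla^2f_i$ | Lower bound, for all choices of $i_k,\alpha_k,\beta_k$ | Upper bound, with predetermined choices |
|---|---|---|
| Within $\delta\le1/2$ of the identity | $(N+1)^{-C\log(1/\delta)}$ | $O\big(N^{-\log_3(1/\delta)}\big)$ |
| Bounded, with a given modulus of continuity | | $O(N^{-p})$ for every $p$ |
| Bounded and $\gamma$-Hölder, $0<\gamma<1$ | $\exp\big(-\frac C\gamma(N+1)^{C\gamma}\big)$ | $\exp\big(-\exp(c\sqrt{\log N})\big)$ for large $N$ |

Here $C$ is an absolute constant, and $c>0$ depends on the problem class. The first line shows that a polynomial rate is the best possible on the standard class of smooth, strongly convex sums. It also determines the optimal exponent for well-conditioned problems up to an absolute factor. The other lines show that this polynomial barrier is caused by the absence of a common modulus of continuity for the Hessians.

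In Section 2 we construct the difficult problems, and in Section 3 we prove the lower bounds. Section 4 contains the upper bounds. In Section 5 we treat proximal methods and their combinations with gradient methods.

## 2. A FAMILY OF PROBLEMS WITH MANY SCALES

Our problems consist of nested levels. The variables of a level feel the gradient only when the variables of all earlier levels are nearly optimal.

Fix scalars $c_1,\dots,c_m$ with

$$\sum_{i=1}^m c_i=0,\qquad \tfrac12\le|c_i|\le1.$$

For example, use pairs $1,-1$, together with one triple $1,-\frac12,-\frac12$ if $m$ is odd. Fix also an infinitely differentiable function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac12]$ and 0 on $[1,\infty)$.

The parameters of the construction are an integer $D$, a scalar $\rho\in(0,\frac12]$, and scalars $\frac12\ge\theta_0\ge\dots\ge\theta_D>0$. Define

$$r_0=1,\qquad r_{\ell+1}=\rho\,\theta_\ell^2\,r_\ell.\tag{2.1}$$

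A vector $x$ consists of blocks $x^0,\dots,x^D\in\mathbb R^3$, which we write in scaled coordinates as

$$x^\ell=\theta_\ell r_\ell\,(s_\ell,p_\ell,y_\ell).$$

Let $x^*$ be the vector with $(s_\ell,p_\ell,y_\ell)=(1,0,0)$ for all $\ell$, and let $\pi_\ell$ be the projection on blocks $0,\dots,\ell$. We set $f_i(x)=\frac12\|x\|^2-\psi_i(x)$, where

$$\psi_i(x)=\sum_{\ell=0}^D\chi\Big(\frac{\|\pi_\ell(x-x^*)\|}{r_\ell}\Big)\,\theta_\ell^2r_\ell^2\,\big[s_\ell+c_ip_\ell(1+\theta_\ell y_\ell)\big].\tag{2.2}$$

Roughly, $s_\ell$ records the total weight of the steps that reach level $\ell$, and $p_\ell$ records their imbalance among the components. The coordinate $y_\ell$ will record the sum of the squares of their weights.

The *depth* of $x$ is the largest $\ell$ with $\|\pi_\ell(x-x^*)\|<r_\ell$, or $-1$ if there is none. If $x$ has depth $d$, the cutoff factors in (2.2) with $\ell<d$ equal 1 near $x$. Those with $\ell>d$ vanish at $x$ together with all their derivatives.

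We denote by $g_i^\ell(x)$ the $\ell$th block of $\nabla\psi_i(x)$ divided by $\theta_\ell r_\ell$.

**Proposition 2.1:** There is an absolute constant $A\ge3$ such that the following hold whenever $\theta_0\le1/(2A)$.

(a) We have $\|\nabla^2f_i(x)-I\|\le A\theta_0$ for all $x$, the vector $x^*$ minimizes $F$, and $\|\nabla f_i(0)\|\le1$. The second and third derivatives of the $\ell$th term of (2.2) have norm at most $A\theta_\ell$ and $A\theta_\ell/r_\ell$, respectively.

(b) If $x$ has depth less than $\ell$, then $g_i^\ell(x)=0$. Otherwise

$$g_i^\ell(x)=\chi_\ell\,\big(1,\ c_i(1+\theta_\ell y_\ell),\ c_i\theta_\ell p_\ell\big)+\nu\,(s_\ell-1,\ p_\ell,\ y_\ell),\tag{2.3}$$

where $\chi_\ell\in[0,1]$ is the $\ell$th cutoff factor and $\nu$ is a scalar with $|\nu|\le\frac12$. In all cases $\|g_i^\ell(x)\|\le B$, where $B=A+3$.

(c) If $x$ has depth at least $\ell+j$, with $j\ge1$, then

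$$\|(s_\ell-1,p_\ell,y_\ell)\|\le\theta_\ell\rho^j,$$

and the second coordinate of $g_i^\ell(x)$ has absolute value at least $\frac14$.

**Proof:** (a) Let $v=\pi_\ell(x-x^*)/r_\ell$, and let $(v_1,v_2,v_3)$ be its last block. The $\ell$th term of (2.2) equals $\theta_\ell r_\ell^2$ times

$$\chi(\|v\|)\,\big[\theta_\ell+v_1+c_iv_2(1+v_3)\big].\tag{2.4}$$

The derivatives of (2.4) in $v$, up to order three, are bounded in operator norm by a constant independent of the dimension. This gives the bounds for the individual terms.

At a point of depth $d$, the terms with $\ell<d$ together have a block diagonal Hessian of norm at most $\theta_0$. The only other contribution comes from the term $\ell=d$. Hence $\|\nabla^2\psi_i\|\le A\theta_0$ for a suitable $A$.

We have $g_i^\ell(x^*)=(1,c_i,0)$, so $\nabla F(x^*)=0$ and $\|\nabla f_i(x^*)\|\le\|x^*\|\le2\theta_0$. It follows that $\|\nabla f_i(0)\|\le\frac52\|x^*\|\le1$.

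(b) Let $d$ be the depth of $x$. If $d<\ell$, no contributing term depends on block $\ell$. If $d\ge\ell$, differentiation gives (2.3), with the last term coming from the cutoff factor of level $d$.

Where the derivative of that factor is nonzero, we have $\frac12\le\|v\|\le1$, and the bracket in (2.4) is at most 4 in absolute value. Thus, enlarging $A$ if necessary,

$$|\nu|\le8\theta_d\max|\chi'|\le A\theta_\ell\le\tfrac12.$$

Since $\|(s_\ell-1,p_\ell,y_\ell)\|\le1/\theta_\ell$, the two terms of (2.3) have norm at most 3 and $A$, respectively.

(c) The norm in question is at most $r_{\ell+j}/(\theta_\ell r_\ell)\le\theta_\ell\rho^j\le\frac14$. Also $\chi_\ell=1$. The second coordinate of (2.3) therefore has absolute value at least $\frac12\cdot\frac78-\frac18>\frac14$. **Q.E.D.**

## 3. LOWER BOUNDS FOR ARBITRARY STEPSIZES AND ORDERS

Throughout this section we assume that $\theta_0\le1/(2A)$. For the problems of Section 2, iteration (1.2) becomes

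$$x_{k+1}=(\beta_k-\alpha_k)x_k+\alpha_k\nabla\psi_{i_k}(x_k).$$

We absorb the factors $\beta_k-\alpha_k$ into a change of scale. By a *trajectory* we mean a finite sequence that satisfies

$$\sigma_{k+1}x_{k+1}=\sigma_kx_k+w_k\nabla\psi_{i_k}(x_k),\tag{3.1}$$

with real *scales* $\sigma_k\ne0$ and real *weights* $w_k$. We call $k$ an *$\ell$-index* if $x_k$ has depth at least $\ell$. Let

$$(S_k^\ell,P_k^\ell,Y_k^\ell)=\frac{\sigma_kx_k^\ell}{\theta_\ell r_\ell}.$$

Step $k$ adds $w_kg_{i_k}^\ell(x_k)$ to this triple, so Prop. 2.1 gives three facts.

(1) The triple of level $\ell$ changes only at $\ell$-indexes $k$, and then by at most $B|w_k|$.

(2) At an $(\ell+1)$-index $k$, we have $|P_{k+1}^\ell-P_k^\ell|\ge|w_k|/4$.

(3) At an $(\ell+j)$-index $k$, with $j\ge1$, we have $\|(S_k^\ell-\sigma_k,P_k^\ell,Y_k^\ell)\|\le\theta_\ell\rho^j|\sigma_k|$.

Define the absolute constants

$$\tau=\frac1{32B},\qquad\eta_0=\frac{\tau}{4B}.$$

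Two indexes $a,b$ are called *separated* if $|\sigma_a-\sigma_b|>\tau\max\{|\sigma_a|,|\sigma_b|\}$.

The next proposition is our main estimate. It says that returning to depth $d$, after a substantial step or at a different scale, takes exponentially many steps in $d$.

Two mechanisms are involved. A large step creates an imbalance one level up, which must be canceled by further steps of comparable total weight. A small step of weight $\eta$ leaves a trace of order $\eta^2$ in a $y$-coordinate, which cannot be erased by steps of total weight comparable to $\eta$. Sign-definite quantities of this second kind also underlie order barriers for splitting methods; see Beauchard, Busnot Laurent, and Marbach [BLM24].

**Proposition 3.1:** There are absolute constants $\rho\in(0,\frac12]$ and $\lambda>1$ with the following property. Use this $\rho$ in (2.1), let $d\ge0$, let $a<b$ be $d$-indexes of a trajectory, and let $M=\max\{|\sigma_a|,|\sigma_b|\}$. Then:

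(a) $b-a\ge\lambda^d\min\{\eta_0,|w_a|/M\}$.

(b) If $a$ and $b$ are separated, then $b-a\ge\eta_0\lambda^{d-1}$.

**Proof:** Let $\eta_1\in(0,\eta_0^{4/3}]$ be an absolute constant, to be fixed at the end, and set

$$\rho=\eta_1/8,\qquad\lambda=\min\{1+\tau,\ 2^{1/40}\}.$$

We prove (a) and (b) together by induction on $d$. For $d=0$, both follow from $b-a\ge1$. Let $d\ge1$, and assume both for all smaller depths. All indexes below lie in $[a,b]$.

Suppose that $0\le\ell<d$, and that $|\sigma_k|\le\bar M$ for every $\ell$-index $k$. Applying (a) to each pair of consecutive $\ell$-indexes and adding, we obtain

$$b-a\ge\lambda^\ell\sum_{\ell\text{-indexes }k<b}\min\{\eta_0,|w_k|/\bar M\}.\tag{3.2}$$

If some $(d-1)$-index $k$ has $|\sigma_k|>(1+2\tau)M$, then $k$ is separated from both $a$ and $b$. In that case $b-a\ge2\eta_0\lambda^{d-2}\ge\eta_0\lambda^d$, which gives (a) and (b). We may therefore assume that (3.2) holds with

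$$\ell=d-1,\qquad\bar M=(1+2\tau)M.\tag{3.3}$$

*Proof of (b).* By fact (3),

$$|S_b^{d-1}-S_a^{d-1}|\ge\tau M-\rho M\ge\tau M/2.$$

By fact (1), the sum of $|w_k|$ over the $(d-1)$-indexes $k<b$ is at least $\tau M/(2B)\ge\eta_0\bar M$. The sum in (3.2) is then at least $\eta_0$, which proves (b).

*Proof of (a) for a large step.* Let $\eta=\min\{\eta_0,|w_a|/M\}$, and suppose that $\eta\ge\eta_1$. By fact (2), step $a$ changes $P^{d-1}$ by at least $\eta M/4$. By fact (3),

$$|P_b^{d-1}-P_a^{d-1}|\le\rho M\le\eta M/8.$$

Hence, by fact (1), the sum of $|w_k|$ over the $(d-1)$-indexes with $a<k<b$ is at least $\eta M/(8B)=4\tau\eta M$. Including step $a$ itself, (3.2) and (3.3) give

$$b-a\ge\lambda^{d-1}\,\frac{1+4\tau}{1+2\tau}\,\eta\ge\lambda^{d-1}(1+\tau)\eta\ge\lambda^d\eta.$$

*Proof of (a) for a small step.* There is nothing to prove if $\eta=0$, so let $0<\eta<\eta_1$. Then $|w_a|=\eta M$. Put $j=\lceil3\log_2(1/\eta)\rceil$, so that

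$$\rho^j\le\eta^3,\qquad\lambda^{2j+1}\le\eta^{-1/4},\qquad\eta^{3/4}\le\eta_0.\tag{3.4}$$

If $d<2j$, then $\lambda^d\eta\le1\le b-a$. Otherwise we use the two levels

$$\ell=d-j,\qquad h=d-2j.$$

If some two $h$-indexes are separated, the induction hypothesis and (3.4) give

$$b-a\ge\eta_0\lambda^{d-2j-1}\ge\lambda^d\eta.$$

So assume that no two $h$-indexes are separated. Multiplying all scales and weights by a common nonzero number, we may take $\sigma_a=1$. Then $\sigma_k\in[\frac12,2]$ for all $h$-indexes $k$. Let

$$W=\sum_{h\text{-indexes }k<b}|w_k|,$$

and note that $W\ge|w_a|\ge\eta$. If $W\ge2\eta^{3/4}$, then (3.2) at level $h$, with $\bar M=2$, gives

$$b-a\ge\lambda^{d-2j}\eta^{3/4}\ge\lambda^d\eta.$$

It remains to show that

$$\eta\le W<2\eta^{3/4}\tag{3.5}$$

is impossible when $\eta_1$ is small. Assume (3.5), which implies $W\le\frac12$. In the following estimates, the constants in $O(\cdot)$ depend only on $B$.

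First, the scale is almost constant on the $\ell$-indexes. For such an index $k$, fact (3) gives $|S_k^h-\sigma_k|\le\eta^3$, and fact (1) gives $|S_k^h-S_a^h|\le BW$. Since $a$ is itself an $\ell$-index,

$$\sigma_k=1+O(W)\qquad\text{for all }\ell\text{-indexes }k.\tag{3.6}$$

Next, write $P_k=P_k^\ell$ and $Z_k=Y_k^\ell/\theta_\ell$. By fact (3),

$$|P_a|,\ |P_b|,\ |Z_a|,\ |Z_b|\le2\eta^3.\tag{3.7}$$

Every $\ell$-index is an $h$-index, so fact (1) gives $P_k=O(W)$ throughout $[a,b]$. At an $\ell$-index $k<b$, Eq. (2.3) reads

$$P_{k+1}-P_k=v_k\Big(1+\frac{\theta_\ell^2Z_k}{\sigma_k}\Big)+w_k\nu_k\frac{P_k}{\sigma_k},\qquad Z_{k+1}-Z_k=v_k\frac{P_k}{\sigma_k}+w_k\nu_k\frac{Z_k}{\sigma_k},\tag{3.8}$$

where $v_k=c_{i_k}\chi_\ell(x_k)w_k$, so that $|v_k|\le|w_k|$, and where $|\nu_k|\le\frac12$. At all other indexes $P$ and $Z$ are unchanged.

Summing the second relation in (3.8) yields

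$$\max_k|Z_k|\le2\eta^3+O(W^2)+W\max_k|Z_k|,$$

and hence $Z_k=O(W^2)$. Substituting this and (3.6) in (3.8), we obtain

$$P_{k+1}-P_k=v_k+O(|w_k|W),\qquad Z_{k+1}-Z_k=v_kP_k+O(|w_k|W^2).$$

It follows that at each $\ell$-index $k<b$,

$$(P_{k+1}^2-2Z_{k+1})-(P_k^2-2Z_k)=(P_{k+1}-P_k)^2+O(|w_k|W^2).$$

We add these equations and use (3.7), fact (2), and (3.5):

$$\frac{\eta^2}{16}\le(P_{a+1}-P_a)^2\le\sum_{k=a}^{b-1}(P_{k+1}-P_k)^2=O(W^3)=O(\eta^{9/4}).$$

This is false for all $\eta$ below a threshold that depends only on $B$. We choose $\eta_1$ below that threshold, and the induction is complete. **Q.E.D.**

From now on $\rho$ and $\lambda$ are the constants of Prop. 3.1. We can now prove our main result.

**Proposition 3.2:** There is an absolute constant $C$ with the following property. For every $m\ge2$, $\delta\in(0,\frac12]$, and $N\ge1$, there are infinitely differentiable functions $f_1,\dots,f_m$ on $\mathbb R^n$, with $n\le C\log(N+1)$ and

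$$(1-\delta)I\preceq\nabla^2f_i(x)\preceq(1+\delta)I\quad\forall\,x,\qquad\|\nabla f_i(0)\|\le1,\tag{3.9}$$

such that every sequence of the form (1.2) satisfies

$$\min_{0\le k\le N}\|x_k-x^*\|\ge(N+1)^{-C\log(1/\delta)}.$$

**Proof:** Let $D$ be the least integer with $\eta_0\lambda^{D-1}>N+1$, so that $D=O(\log(N+1))$. We claim that for any admissible $\theta_0,\dots,\theta_D$,

$$\|x_K-x^*\|\ge r_D\qquad\text{for all }K\le N.\tag{3.10}$$

Suppose that $\|x_K-x^*\|<r_D$. The vector $x_K$ depends continuously on $x_0$ and on the coefficients. We may thus perturb the $\beta_k$ so that $\beta_k\ne\alpha_k$ for all $k$, while keeping the strict inequality. Define

$$\sigma_K=1,\qquad\sigma_k=(\beta_k-\alpha_k)\sigma_{k+1},\qquad w_k=\alpha_k\sigma_{k+1},\qquad 0\le k<K.$$

Now replace the starting point by $\zeta x^*$, where $\zeta\ne0$ is so small that $|\zeta\sigma_0|\le\frac12$ and the strict inequality persists. The resulting iterates satisfy (3.1). They still do after we prepend

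$$x_{-1}=x^*,\qquad\sigma_{-1}=\zeta\sigma_0,\qquad w_{-1}=0.$$

Then $-1$ and $K$ are separated $D$-indexes. Proposition 3.1(b) gives $K+1\ge\eta_0\lambda^{D-1}>N+1$, a contradiction. This proves (3.10).

Take $\theta_\ell=\delta/A$ for all $\ell$. Then (3.9) follows from Prop. 2.1(a), the dimension is $3(D+1)$, and $r_D=(\rho\delta^2/A^2)^D$. **Q.E.D.**

The problem in Prop. 3.2 is chosen before the order and the coefficients. A rule for selecting them therefore gains nothing from knowing the $f_i$, or even $x^*$. Since $F(x)-F(x^*)\ge\frac14\|x-x^*\|^2$, a polynomial lower bound holds for the cost as well.

By letting $\theta_\ell$ decrease with $\ell$, we obtain problems whose Hessians are Hölder continuous uniformly in $N$.

**Proposition 3.3:** Let $\gamma\in(0,1)$, $m\ge2$, and $N\ge1$. There is a problem satisfying (3.9) with $\delta=\frac12$, whose component Hessians are $\gamma$-Hölder with a constant depending only on $\gamma$, and for which every sequence (1.2) satisfies

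$$\min_{0\le k\le N}\|x_k-x^*\|\ge\exp\Big(-\frac C\gamma(N+1)^{C\gamma}\Big).$$

Here $C$ is an absolute constant. In particular, for $\gamma<1/C$, no linear rate holds uniformly over this class.

**Proof:** Take $\theta_\ell=r_\ell^\gamma/(2A)$. If $\|x-z\|=t$, Prop. 2.1(a) gives

$$\|\nabla^2f_i(x)-\nabla^2f_i(z)\|\le\sum_\ell r_\ell^\gamma\min\{1,t/r_\ell\}.$$

Since $r_{\ell+1}\le r_\ell/2$, the terms with $r_\ell\le t$ and those with $r_\ell>t$ are each dominated by a geometric series. The sum is therefore at most $t^\gamma$ times a constant depending only on $\gamma$.

By (2.1),

$$\log(1/r_{\ell+1})=(1+2\gamma)\log(1/r_\ell)+\log(4A^2/\rho).$$

Thus $\log(1/r_D)=O(e^{2\gamma D}/\gamma)$, and the result follows from (3.10). **Q.E.D.**

## 4. FASTER CONVERGENCE WITH PREDETERMINED COEFFICIENTS

We now show that the exponent in Prop. 3.2 has the right order in $\delta$, and that no polynomial lower bound survives a modulus of continuity for the Hessians. We work with a class of problems, of arbitrary dimension, that satisfies the first of the following assumptions. The second is used only where stated.

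**Assumption 4.1:** There are constants $m,L,\mu,G$, common to the class, such that each $\nabla f_i$ is $L$-Lipschitz, $\|\nabla f_i(0)\|\le G$, and $F$ is $\mu$-strongly convex.

**Assumption 4.2:** The $f_i$ are twice differentiable, and

$$\|\nabla^2f_i(x)-\nabla^2f_i(z)\|\le\omega(\|x-z\|)\qquad\forall\,x,z,$$

where $\omega$ is a nondecreasing function, common to the class, with $\omega(t)\to0$ as $t\to0$.

The basic device is to move to a point $z$, take a tiny step there, undo the move to $z$, and magnify what remains. Computing and then uncomputing an intermediate result goes back to Bennett [Ben73]. Ben-Or and Cleve [BeC92] evaluate formulas with few registers, and Bringmann, Ikenmeyer, and Zuiddam [BIZ18] use limits to reduce the number further. We adapt these ideas to one vector and nonlinear gradient maps.

Let $E_{i,\alpha}(x)=x-\alpha\nabla f_i(x)$. A *program of length $N$* is a composition of at most $N$ such maps and of scalings $x\mapsto\beta x$, with indexes and coefficients that do not depend on the problem. When started at 0, it amounts to at most $N$ steps of (1.2), since each gradient step can be merged with the scalings that follow it.

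Consider a map $T:\mathbb R^n\to\mathbb R^n$ that depends on the problem, and whose Lipschitz constant and value at 0 are bounded over the class. We write $\operatorname{cost}(T)\le N$ if, for all $R,\epsilon>0$, a single program of length $N$ is within $\epsilon$ of $T$ on the ball $\|x\|\le R$, for every problem of the class. This notion has two elementary properties.

(1) We have $\operatorname{cost}(T_2\circ T_1)\le\operatorname{cost}(T_1)+\operatorname{cost}(T_2)$. Indeed, first approximate $T_1$ closely enough to allow for the Lipschitz constant of $T_2$. Then approximate $T_2$ on a ball containing the resulting image.

(2) A limit of maps of cost at most $N$ has cost at most $N$, if the convergence is uniform over bounded sets and over the class.

For a problem-dependent vector $z$ that is bounded over the class, $\operatorname{cost}(z)$ denotes the cost of the translation $x\mapsto x+z$. Costs are subadditive under vector addition. Multiplication of $z$ by a fixed scalar does not increase its cost, since we may conjugate the translation by a scaling.

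**Proposition 4.1:** Let $\operatorname{cost}(z)\le N$.

(a) We have $\operatorname{cost}(\nabla f_i(z))\le2N+1$ and $\operatorname{cost}(\nabla F(z))\le2N+m$.

(b) Under Assumption 4.2, for every fixed real polynomial $q$ of degree at most $K$, where $K\ge1$,

$$\operatorname{cost}\big(z-q(\nabla^2F(z))\nabla F(z)\big)+1\le7Km(N+1).$$

**Proof:** (a) For $t>0$, the map

$$x\mapsto\frac1t\Big[(E_{m,t}\circ\dots\circ E_{1,t})(z+tx)-z\Big]$$

has cost at most $2N+m$. Its value is $x-\sum_i\nabla f_i(z_i)$, where the intermediate points satisfy $\|z_i-z\|=O(t)$, uniformly over bounded $x$ and over the class. As $t\to0$, it converges to the translation by $-m\nabla F(z)$. Using the single map $E_{i,t}$ gives the other bound.

(b) Let $H_i=\nabla^2f_i(z)$, $H=\nabla^2F(z)$, and $g=\nabla F(z)$. By (a), the map

$$x\mapsto\frac1t\Big[E_{i,\alpha}(z+tx)-z+\alpha\nabla f_i(z)\Big]$$

has cost at most $4N+2$. It differs from $(I-\alpha H_i)x$ by at most $|\alpha|\,\omega(t\|x\|)\|x\|$. Letting $t\to0$ and composing over $i$, we see that for every $h>0$ the linear map

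$$Q_h=\Big(I-\frac hmH_m\Big)\cdots\Big(I-\frac hmH_1\Big)$$

has cost at most $m(4N+2)$.

Expand the scalar polynomial $q\big((1-u)/h\big)$ as $\sum_{j=0}^Ka_ju^j$. The $a_j$ depend on $h$ but not on the problem. Following Horner's rule, translate by $a_Kg$, apply $Q_h$, translate by $a_{K-1}g$, and so on, ending with the translation by $a_0g$. The resulting map is

$$x\mapsto Q_h^Kx+q\Big(\frac{I-Q_h}h\Big)g,$$

and its cost is at most $Km(4N+2)+(K+1)(2N+m)\le6Km(N+1)$.

As $h\to0$, we have $Q_h\to I$ and $(I-Q_h)/h\to H$, uniformly over the class. Hence $\operatorname{cost}(q(H)g)\le6Km(N+1)$. Adding the cost of $z$ proves (b). **Q.E.D.**

Part (a) lets us carry out a full gradient iteration by roughly tripling the length of a program. Part (b) does the same for an inexact Newton iteration, in the sense of [DES82], with a factor proportional to $K$. Near $x^*$, the Newton iteration reduces the error by a factor exponential in $K$, and this is the source of the faster rates.

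**Proposition 4.2:** Let Assumption 4.1 hold. For every sufficiently small $\epsilon>0$, there are indexes $i_k$ and coefficients $\alpha_k,\beta_k$, depending only on $\epsilon$ and the class, for which iteration (1.2) gives $\|x_N-x^*\|\le\epsilon$ on every problem of the class. The number of steps can be bounded as follows, with constants that depend on the class.

(a) If the problems satisfy (3.9), then $N=O\big(\epsilon^{-1/\log_3(1/\delta)}\big)$.

(b) Under Assumption 4.2, for any prescribed $p>0$, we can have $N=O(\epsilon^{-1/p})$, with a constant that also depends on $p$.

(c) Under Assumption 4.2 with $\omega(t)=\Lambda t^\gamma$, where $0<\gamma\le1$,

$$N\le\exp\Big(O\big((\log\log(1/\epsilon))^2\big)\Big).$$

**Proof:** It suffices to construct a vector $z$ of the stated cost with $\|z-x^*\|\le\epsilon/2$. We then approximate the translation by $z$ within $\epsilon/2$, and start it at 0.

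(a) Let $z_0=0$ and $z_{j+1}=z_j-\nabla F(z_j)$. By (3.9), $\|z_j-x^*\|\le2\delta^j$. By Prop. 4.1(a), $\operatorname{cost}(z_{j+1})\le3\operatorname{cost}(z_j)+m$. Hence $\operatorname{cost}(z_j)\le m3^j/2$, and the bound follows.

(b) For any fixed $\bar r>0$, a fixed number of gradient iterations with stepsize $1/L$ produces a vector within $\bar r$ of $x^*$. Its cost is independent of $\epsilon$. From there we iterate

$$z^+=z-q_K(H)\nabla F(z),\qquad H=\nabla^2F(z),\qquad q_K(u)=\frac1L\sum_{j=0}^K\Big(1-\frac uL\Big)^j.$$

We have $\|q_K(H)\|\le1/\mu$ and $\|I-q_K(H)H\|\le e^{-K\mu/L}$. Moreover,

$$z^+-x^*=\big(I-q_K(H)H\big)(z-x^*)+q_K(H)\big(H(z-x^*)-\nabla F(z)\big).$$

Thus $\|z-x^*\|\le r$ implies

$$\|z^+-x^*\|\le\Big(e^{-K\mu/L}+\frac{\omega(r)}\mu\Big)r.\tag{4.1}$$

Given $p$, choose $K$ with $2e^{-K\mu/L}\le(7Km)^{-p}$. Then choose $\bar r$ with $\omega(\bar r)\le\mu e^{-K\mu/L}$. After $j$ iterations the error is at most $\bar r(7Km)^{-pj}$, while by Prop. 4.1(b) the cost is $O((7Km)^j)$. This proves (b).

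(c) Choose $\bar r\le\frac12$ with $\Lambda\bar r^{\gamma/2}\le\mu/2$, and let $K=\lceil(L/\mu)\log(4/\epsilon)\rceil$. For $\epsilon/2\le r\le\bar r$, both terms in parentheses in (4.1) are at most $r^{\gamma/2}/2$. Each iteration therefore improves the error bound from $r$ to $r^{1+\gamma/2}$.

It follows that $O(\log\log(1/\epsilon))$ iterations suffice. Each multiplies the cost plus one by at most $7Km=O(\log(1/\epsilon))$. **Q.E.D.**

These programs use extremely large and extremely small coefficients, and only their final iterate is guaranteed to be accurate. Proposition 4.2 is a statement about exact arithmetic. Its purpose is to determine how far a lower bound for (1.2) can extend, and we do not propose it as a practical method.

The scalings are unnecessary when one component is a known quadratic regularizer $\kappa\|x\|^2$, with $\kappa>0$, as in Example 1.1 of [Ber10]. A scaling is then a gradient step on that component. For such classes, Prop. 4.2 holds for the ordinary incremental gradient method, with $\beta_k\equiv1$ and real stepsizes.

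## 5. INCREMENTAL PROXIMAL METHODS

We finally consider proximal steps, first alone and then in combination with gradient steps, as proposed in [Ber10].

### 5.1 Proximal Steps Alone

A proximal step is a gradient step read backward in time. Since the scales and weights of a trajectory may have either sign, the analysis of Section 3 applies to it.

**Proposition 5.1:** Propositions 3.2 and 3.3 hold, with the same problems, for every sequence of the form (1.3).

**Proof:** It suffices to prove (3.10). The optimality condition for (1.3) is

$$(1+\alpha_k)x_{k+1}=\beta_kx_k+\alpha_k\nabla\psi_{i_k}(x_{k+1}).$$

Suppose that $\|x_K-x^*\|<r_D$ for some $K\le N$. By continuity we may assume that all $\beta_k$ are nonzero. Set

$$\sigma_K=1,\qquad\sigma_k=\frac{\beta_k\sigma_{k+1}}{1+\alpha_k},\qquad w_k=-\frac{\alpha_k\sigma_{k+1}}{1+\alpha_k}.$$

Then

$$\sigma_kx_k=\sigma_{k+1}x_{k+1}+w_k\nabla\psi_{i_k}(x_{k+1}).$$

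Perturb $x_0$ and prepend $x_{-1}=x^*$, as in the proof of Prop. 3.2. The reversed sequence $x_K,\dots,x_0,x_{-1}$ is a trajectory whose ends are separated $D$-indexes. This contradicts Prop. 3.1(b) and the choice of $D$. **Q.E.D.**

### 5.2 Combinations of Gradient and Proximal Steps

For $m=2$, a gradient step on $f_1$ followed by a proximal step on $f_2$, with equal stepsizes, leaves $x^*$ fixed. This is the classical forward-backward method [LiM79], [Pas79]. Under (3.9) and with stepsize 1, it halves the error at each iteration.

Thus, with two components, the combination reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps. By Props. 3.2 and 5.1, either kind of step alone needs a positive power of $1/\epsilon$, however it is tuned. Combining the two kinds of step can therefore give an exponential advantage.

With three components and ordinary stepsizes, a polynomial barrier returns.

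**Proposition 5.2:** There are three real analytic functions on $\mathbb R^3$ with Hessians between $0.7I$ and $1.3I$, a starting point, and a constant $c>0$, with the following property. After any $N\ge1$ incremental gradient and proximal steps, in any order, with $\beta_k\equiv1$ and $\alpha_k\in(0,\frac12]$, the distance to the minimum is at least $c/N^2$.

**Proof:** Let $g_1,g_2,g_3\in\mathbb R^2$ be unit vectors with sum 0. For $x\in\mathbb R^2$ and $y\in\mathbb R$, let

$$f_i(x,y)=g_i'x+\tfrac12\|x\|^2+\tfrac12y^2-\tfrac1{10}\phi(x)\sin y,\qquad\phi(x)=1-e^{-\|x\|^2}.$$

The Hessian of $\phi(x)\sin y$ has norm at most 3, and the minimum of $F$ is the origin. We start at $(x_0,y_0)=(0,1)$.

Let $(u_k,t_k)$ be $(x_k,y_k)$ for a gradient step, and $(x_{k+1},y_{k+1})$ for a proximal step. Then

$$x_{k+1}=x_k-\alpha_k(g_{i_k}+b_ku_k),\qquad y_{k+1}=y_k-\alpha_k\big(t_k-\tfrac1{10}\phi(u_k)\cos t_k\big),$$

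where $b_k=1-\frac15e^{-\|u_k\|^2}\sin t_k$.

Both kinds of step preserve $y_k\in[0,1]$. For a proximal step, this holds because $t\mapsto(1+\alpha_k)t-\frac{\alpha_k}{10}\phi(u_k)\cos t$ is increasing, is at most 0 at 0, and is at least 1 at 1. Hence $b_k\in[0.8,1]$, and by induction $\|x_k\|\le2$. Using $\cos t_k\ge\frac12$, we also obtain for both kinds of step

$$y_{k+1}\ge e^{-2\alpha_k}y_k+\tfrac1{30}\alpha_k\phi(u_k).\tag{5.1}$$

If $\sum_{k<N}\alpha_k<10$, then $y_N\ge e^{-20}$ and we are done. Otherwise consider a final block of steps whose stepsizes sum to some $T\in[10,10.5]$. Let $\eta=1/(5N)$, and let $T_1$ be the sum of $\alpha_k$ over the steps of this block with $\|u_k\|>\eta$.

Let $\Psi(x)$ be twice the median of $g_1'x,\ g_2'x,\ g_3'x$. This function is 2-Lipschitz, and for $\alpha\ge0$,

$$\Psi(-\alpha g_i)=\alpha,\qquad\Psi(\alpha g_i)=-\alpha.$$

Consider a step with $\|u_k\|\le\eta$. A gradient step begins within $\eta$ of 0 and ends within $\eta$ of $-\alpha_kg_{i_k}$. A proximal step begins within $\frac32\eta$ of $\alpha_kg_{i_k}$ and ends within $\eta$ of 0. In both cases $\Psi$ increases by at least $\alpha_k-5\eta$.

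Every other step moves $x$ by at most $3\alpha_k$, and so decreases $\Psi$ by at most $6\alpha_k$. Since $|\Psi(x_k)|\le4$,

$$8\ge(T-T_1)-5N\eta-6T_1\ge9-7T_1.$$

Thus $T_1\ge\frac17$, and (5.1) gives $y_N\ge e^{-21}(1-e^{-\eta^2})/210\ge c/N^2$. **Q.E.D.**

## 6. CONCLUSIONS

On smooth, strongly convex sums, the slow rate of the incremental gradient and incremental proximal methods is a property of the iterations themselves. No order, stepsize rule, or rescaling gives a worst-case rate better than polynomial. For the gradient iteration with rescaling, the barrier comes from variation of the Hessians on arbitrarily small scales, and any fixed modulus of continuity removes it.

Several questions remain open:

- The constant $C$ in Prop. 3.2 is large, and we have not determined the exact exponent. In particular, we do not know whether the classical $O(1/N)$ rate is optimal for ill-conditioned problems.
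- For Hölder Hessians there is a gap between Props. 3.3 and 4.2(c). For Lipschitz Hessians we have not excluded a linear rate.
- For $m\ge3$, our lower bounds do not cover combinations of gradient and proximal steps with unrestricted coefficients.
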